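# Bayes' Theorem for Choquet Capacities: Arbitrary Spaces, Posterior Expectations and the Preservation of m-Closure

Claude

*Autonomous unpublished manuscript*

*Abstract.* Wasserman and Kadane bounded upper posterior probabilities by a ratio of Choquet integrals. They characterized sharpness for weakly compact classes of priors on a Polish space that are closed with respect to majorization (m-closed). We remove all three hypotheses. On any measurable space, the bound is sharp for all events and all bounded likelihoods if and only if the upper prior probability is 2-alternating and the convex hull of the class is dense in its m-closure. For these classes we extend the theorem from events to bounded random variables, with a two-sided error estimate whose constants are best possible. We also determine, for each bounded likelihood, when all upper posterior expectations are Choquet integrals. This answers Wasserman and Kadane's question on the preservation of m-closure for 2-alternating classes and strictly positive bounded likelihoods.

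*AMS subject classifications.* Primary 62F15; secondary 62F35, 28A12.

*Key words and phrases.* 2-alternating capacities, Choquet integral, robust Bayesian inference, posterior expectations.

## 1. Introduction

A robust Bayesian analysis reports the range of a posterior quantity as the prior varies over a class. Wasserman and Kadane (1990), extending Walley (1981) and Wasserman (1990), gave a closed-form bound for the posterior probability of an event. For m-closed, weakly compact classes on a Polish space, they showed that it is always sharp exactly when the upper prior probability is 2-alternating. Integrating their formula gives a bound on posterior expectations. They observed that this bound can be conservative, because updating can destroy m-closure, and they asked when m-closure is preserved.

Caprio, Sale, Hüllermeier and Lee (2023) extended the bound and the sufficient condition to sets of likelihoods. They assume a dominated, m-closed class of priors that is compact for setwise convergence. Preservation of m-closure has been studied for conditioning on events in a finite space; see Jaffray (1992), Chateauneuf, Gajdos and Jaffray (2011) and Eichberger, Grant and Lefort (2012).

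We improve the theorem in three ways. Likelihoods are bounded throughout. Theorem 1 gives a necessary and sufficient condition for sharpness with no assumption on the measurable space or the class. For the classes that satisfy this condition, Theorem 2 shows that the error of the bound on a posterior expectation is governed by the variation of the denominator in the Wasserman–Kadane formula. For the same classes, Theorem 3 lists all cases in which this error always vanishes. Its corollary settles the preservation of m-closure for 2-alternating classes and each strictly positive likelihood.

The results and proofs are in Section 2. Examples follow in Section 3, and Section 4 comments on consequences and limitations.

## 2. Main results

Let $(\Theta,\mathscr B)$ be any measurable space, and let $\mathscr X$ be the set of bounded, nonnegative, measurable functions on it. All sets considered are measurable. We write $I_A$ for the indicator of $A$, $X_t=\{X>t\}$ and $P(X)=\int X\,dP$. Probability measures are countably additive unless we say otherwise.

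Let $\mathscr P$ be a nonempty set of probability measures. Put $\overline P(A)=\sup_{P\in\mathscr P}P(A)$ and $\overline E(X)=\sup_{P\in\mathscr P}P(X)$, and let $\underline P$ and $\underline E$ be the corresponding infima. The Choquet integrals
$$\overline C(X)=\int_0^\infty\overline P(X_t)\,dt,\qquad \underline C(X)=\int_0^\infty\underline P(X_t)\,dt$$
are extended from $\mathscr X$ to all bounded measurable functions by adding constants. A set function $v$ is *2-alternating* if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$ for all $A,B$. A set $N$ is *null* if $\overline P(N)=0$. Countable unions of null sets are null, and the word "essential" refers to these sets.

The *m-closure* of $\mathscr P$ is the set of all probability measures $Q\le\overline P$, and $\mathscr P$ is *m-closed* if it equals its m-closure. We call $\mathscr P$ *m-dense* if $Q(X)\le\overline E(X)$ for all $X\in\mathscr X$ and all $Q$ in the m-closure. By the Hahn–Banach theorem, this says that the convex hull of $\mathscr P$ is dense in the m-closure for setwise convergence.

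A *likelihood* is a function $L\in\mathscr X$ with $\overline E(L)>0$. If $P(L)>0$, the posterior is given by $P_y(X)=P(LX)/P(L)$. These posteriors form the class $\mathscr P_y$, which generates $\overline P_y$, $\overline E_y$ and $\overline C_y$. Set
$$f(A)=\overline C(LI_A),\qquad g(A)=\underline C(LI_{A^c}),\qquad D(A)=f(A)+g(A).$$
Since $\underline C\le\underline E\le\overline E\le\overline C$, every class satisfies the Wasserman–Kadane inequalities
$$\overline P_y(A)\le\frac{\overline E(LI_A)}{\overline E(LI_A)+\underline E(LI_{A^c})}\le\frac{f(A)}{D(A)}\qquad\text{if }D(A)>0.\tag{1}$$

**THEOREM 1.** *For any nonempty set $\mathscr P$ of probability measures on any measurable space, the following are equivalent:*

(i) *$\overline P$ is 2-alternating and $\mathscr P$ is m-dense.*

(ii) *Equality holds on the left of (1) for all $L$ and $A$ with $D(A)>0$.*

(iii) *Equality holds on the right of (1) for all $L$ and $A$ with $D(A)>0$.*

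(iv) *$\overline E(X)=\overline C(X)$ for all $X\in\mathscr X$.*

*In (ii) and (iii) it is enough to consider strictly positive likelihoods with finitely many values.*

We call $\mathscr P$ a *Choquet class* if these conditions hold. Every m-closed class with a 2-alternating upper probability is a Choquet class, whether or not it is compact or dominated.

**THEOREM 2.** *Let $\mathscr P$ be a Choquet class, $L$ a likelihood and $X$ a measurable function with $0\le X\le1$. Put $p_t=\overline P_y(X_t)$. Let $D_-$ and $D_+$ be the infimum and supremum of $D(X_t)$ over $0<t<1$, and suppose $D_+>0$. Then*
$$\inf_{r>0}\int_0^1\min(p_t,1-p_t)\left|1-\frac{D(X_t)}r\right|dt\;\le\;\overline C_y(X)-\overline E_y(X)\;\le\;1-\frac{D_-}{D_+}.\tag{2}$$
*If $0<p_t<1$ for all $t\in(0,1)$, then $\overline E_y(X)=\overline C_y(X)$ if and only if $D_-=D_+$.*

Thus $\overline E_y(X)=\int_0^1f(X_t)/D(X_t)\,dt$ whenever the denominator is a positive constant. The Wasserman–Kadane formula is the case $X=I_A$. Examples 2 and 3 show that neither side of (2) can be improved by a constant factor.

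For the next result, put $S=\{L>0\}$ and let $\overline E_S$ be the upper posterior expectation for the likelihood $I_S$. Call $A$ *proper* if $f(A)>0$ and $g(A)>0$. For a Choquet class this means that $0<\overline P_y(A)<1$.

**THEOREM 3.** *Let $\mathscr P$ be a Choquet class and $L$ a likelihood. The following are equivalent:*

(i) *$\mathscr P_y$ is m-dense.*

(ii) *$\overline E_y(X)=\overline C_y(X)$ for all $X\in\mathscr X$.*

(iii) *$\overline E_y(X)=\overline C_y(X)$ for all $X\in\mathscr X$ with at most three values.*

(iv) *At least one of the following holds:*

- (a) *$P(L)$ is the same for all $P\in\mathscr P$.*
- (b) *No set is proper.*
- (c) *$S$ splits into two nonnull sets $F$ and $G$, $L$ is essentially constant on each, and $\overline E_S(X)$ depends on $X$ only through its essential suprema on $F$ and on $G$.*
- (d) *$L$ is essentially constant on $S$, and $D(A)=D(B)$ whenever $A\subset B$ are both proper.*

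Case (d) is conditioning on an event, and the condition there is of the type found by Jaffray (1992). Case (b) is that of a vacuous posterior. So if $L$ takes more than two positive values in an essential way, a nonvacuous posterior class is m-dense only when all the priors have the same marginal likelihood.

Let $\mathscr V$ be the set of all probability measures that vanish on the null sets.

**COROLLARY.** *Let $\mathscr P$ be m-closed, let $\overline P$ be 2-alternating, and let $L\in\mathscr X$ be strictly positive. Then $\mathscr P_y$ is m-closed if and only if at least one of the following holds:*

- (a) *$P(L)$ is the same for all $P\in\mathscr P$.*
- (b′) *$\mathscr P=\mathscr V$, and $L$ is essentially bounded away from zero.*
- (c′) *There is a set $F$ such that $F$ and $F^c$ are nonnull, $L$ is essentially constant on each, and $\mathscr P=\{P\in\mathscr V;\ \underline P(F)\le P(F)\le\overline P(F)\}$.*

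The proofs use four lemmas. The first is classical; see Choquet (1953), Delbaen (1974) and Marinacci and Montrucchio (2004).

**LEMMA 1.** *Let $v$ be monotone and 2-alternating, with $v(\varnothing)=0$ and $v(\Theta)=1$. Let $M(v)$ be the set of finitely additive probabilities $Q\le v$. For every chain of sets, some $Q\in M(v)$ agrees with $v$ on the chain. The Choquet integral of a bounded measurable $X$ with respect to $v$ is $\max_{Q\in M(v)}Q(X)$. The set $M(v)$ is compact in the weakest topology that makes all the maps $Q\mapsto Q(X)$ continuous.*

The second is Theorem 3.2 of Delbaen (2002), up to a change of sign.

**LEMMA 2.** *Let $\mu$ be a probability measure. Let $\rho:L^\infty(\mu)\to\mathbb R$ be monotone and sublinear, with $\rho(Z+c)=\rho(Z)+c$ for constants $c$. Suppose that $\rho(Z_n)\to\rho(Z)$ whenever $Z_n\uparrow Z$ almost surely. Then there is a set of probability measures $Q\ll\mu$ such that $\rho(Z)=\sup_QQ(Z)$ for all $Z$.*

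The third takes the place of compactness. Its proof reduces an arbitrary class to the dominated situation of Lemma 2. For other work on countably additive minorants, see Lovász (2023) and Hattori (2025).

**LEMMA 3.** *If $\overline P$ is 2-alternating and $X\in\mathscr X$, then $\overline C(X)$ is the supremum of $Q(X)$ over the m-closure of $\mathscr P$.*

PROOF. Clearly $Q(X)\le\overline C(X)$ when $Q\le\overline P$. For the reverse inequality we may assume, by uniform approximation, that $X$ has finitely many values. Choose $P_1,P_2,\ldots\in\mathscr P$ such that $\sup_kP_k(X_t)=\overline P(X_t)$ for each of the finitely many sets $X_t$. Put $\mu=\sum_k2^{-k}P_k$ and
$$v(A)=\inf\{\overline P(A\setminus N);\ \mu(N)=0\}.$$
Then $v$ is monotone, and $v(A)$ does not change when $A$ is altered by a $\mu$-null set. Also $P_k\le v\le\overline P$ for all $k$, so $v(\Theta)=1$ and $v(X_t)=\overline P(X_t)$.

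A countable union of $\mu$-null sets is $\mu$-null. Hence, for any countable family of sets $A$, a single $N$ attains all the infima. Applying this to $A$, $B$, $A\cup B$ and $A\cap B$ shows that $v$ is 2-alternating. If $A_n\uparrow A$, the same device gives
$$v(A_n)=\overline P(A_n\setminus N)\uparrow\overline P(A\setminus N)=v(A),$$
since a supremum of measures is continuous along increasing sequences.

Let $\rho$ be the Choquet integral with respect to $v$. It is well defined on $L^\infty(\mu)$. By Lemma 1 and monotone convergence, it satisfies the hypotheses of Lemma 2. Each measure $Q$ supplied by that lemma has $Q(A)\le\rho(I_A)=v(A)\le\overline P(A)$ for all $A$. Finally, $\sup_QQ(X)=\rho(X)=\overline C(X)$. □

PROOF OF THEOREM 1. Lemma 3 shows that (i) implies (iv). Conversely, (iv) gives
$$\overline P(A\cup B)+\overline P(A\cap B)=\overline C(I_A+I_B)=\overline E(I_A+I_B)\le\overline P(A)+\overline P(B).$$
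It also gives $Q(X)\le\overline C(X)=\overline E(X)$ whenever $Q\le\overline P$. So (iv) implies (i).

Assume (iv). Then $\overline E=\overline C$ and $\underline E=\underline C$ on all bounded measurable functions, and (iii) follows. By the definition of the Choquet integral, $\overline C(LI_A-LI_{A^c})=f(A)-g(A)$. So there are $P_n\in\mathscr P$ with $P_n(LI_A)-P_n(LI_{A^c})\to f(A)-g(A)$. Since $P_n(LI_A)\le f(A)$ and $P_n(LI_{A^c})\ge g(A)$, the two terms converge separately to $f(A)$ and $g(A)$. This proves (ii).

Now assume (ii) or (iii) for strictly positive likelihoods with finitely many values. We prove (iv) by cutting $X$ at a level, a device familiar from axiomatizations of the Choquet integral such as that of Cerreia-Vioglio, Maccheroni and Marinacci (2015). It suffices to treat $X$ with finitely many values. We use induction on the number of values, the constant case being trivial.

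Let $a>b$ be the two largest values of $X$ and let $A=\{X=a\}$. Writing $\wedge$ for the minimum, we have
$$\overline C(X)=(a-b)\overline P(A)+\overline C(X\wedge b).$$
If $\overline P(A)=0$, then $\overline E(X)=\overline E(X\wedge b)$ and the induction hypothesis applies. If $\overline P(A)=1$, then $\overline E(X)=a=\overline C(X)$.

Otherwise take $b<c<a$ and $L=|X-c|$. Then $LI_{A^c}=c-X\wedge c$, and
$$\overline E(LI_A)=f(A)=(a-c)\overline P(A)>0,\qquad\underline E(LI_{A^c})\ge g(A)\ge(c-b)(1-\overline P(A))>0.$$
Under (iii) we obtain $\underline E(LI_{A^c})=g(A)$, that is, $\overline E(X\wedge c)=\overline C(X\wedge c)$. Letting $c\uparrow a$ finishes this case.

Under (ii) there are $P_n\in\mathscr P$ for which $P_n(LI_A)/P_n(LI_{A^c})$ tends to the positive, finite number $\overline E(LI_A)/\underline E(LI_{A^c})$. This forces $P_n(LI_A)\to\overline E(LI_A)$ and $P_n(LI_{A^c})\to\underline E(LI_{A^c})$. Hence
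$$\overline E(X)\ge\lim_nP_n(X)=(a-c)\overline P(A)+\overline E(X\wedge c).$$
Letting $c\downarrow b$ and using the induction hypothesis gives $\overline E(X)\ge\overline C(X)$. □

In the rest of this section $\mathscr P$ is a Choquet class, $M=M(\overline P)$ and $p=\overline P_y$. By Theorem 1, $f=pD$ and $g=(1-p)D$. Note that $f(A)>0$ exactly when $A\cap S$ is nonnull, and that $p(A)=0$ otherwise. Since $g$ is nonincreasing, every subset of a proper set that meets $S$ in a nonnull set is proper. We use the notation $Q_y$ also for $Q\in M$ with $Q(L)>0$.

Part (a) of the next lemma is the generalized Bayes rule of Walley (1991). Part (c) is known under stronger hypotheses (Walley, 1981; Wasserman and Kadane, 1990; Sundberg and Wagner, 1992). Part (b) is the main tool for Theorem 2.

**LEMMA 4.** (a) *For bounded measurable $X$, $\overline E_y(X)\le c$ if and only if $\overline E(L(X-c))\le0$. Moreover, $\overline E_y(X)=\sup\{Q_y(X);\ Q\in M,\ Q(L)>0\}$.*

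(b) *If $A\subset B$ and $Q\in M$ agrees with $\overline P$ on $A$ and $B$, then*
$$g(A)-g(B)\le Q(LI_{B\setminus A})\le f(B)-f(A).$$
*Consequently $D$ is nondecreasing, and $\underline E(L)\le D\le\overline E(L)$.*

(c) *$p$ is 2-alternating.*

PROOF. (a) The first assertion is immediate, since $P(L)=0$ implies $P(L(X-c))=0$. The second follows because $\mathscr P\subset M$ and $Q\le\overline C=\overline E$ on bounded functions for each $Q\in M$.

(b) Let $T=(B\setminus A)\cap L_t$. The 2-alternating inequality for $A$ and $B\cap L_t$ gives
$$Q(T)\le\overline P(A\cup T)-\overline P(A)\le\overline P(B\cap L_t)-\overline P(A\cap L_t).$$
The same inequality for $B$ and $A\cup L_t^c$ gives
$$Q(T)\ge\overline P(B)-\overline P(B\setminus T)\ge\overline P(B\cup L_t^c)-\overline P(A\cup L_t^c)=\underline P(A^c\cap L_t)-\underline P(B^c\cap L_t).$$
Integrating over $t>0$ proves the two bounds. Such a $Q$ exists by Lemma 1, so $D(A)\le D(B)$. Finally, $D(\varnothing)=\underline E(L)$ and $D(\Theta)=\overline E(L)$.

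(c) Take any $A$ and $B$. If $D(A\cap B)=0$, then $p(A\cap B)=0$ and subadditivity suffices. Suppose $D(A\cap B)>0$. For $U\subset V$ we have the identity
$$D(V)[p(V)-p(U)]=(1-p(U))[f(V)-f(U)]+p(U)[g(U)-g(V)].$$
Put $\delta=f(A)-f(A\cap B)$ and $\delta'=g(A\cap B)-g(A)$. By (b), $\delta\ge\delta'$. The set functions $f$ and $-g$ are 2-alternating, being integrals of $\overline P(\cdot\cap L_t)$ and $\overline P(\cdot\cup L_t^c)-1$. Therefore
$$\begin{aligned}D(A\cup B)[p(A\cup B)-p(B)]&\le(1-p(B))\delta+p(B)\delta'\\&\le(1-p(A\cap B))\delta+p(A\cap B)\delta'\\&=D(A)[p(A)-p(A\cap B)].\end{aligned}$$
Since $D(A\cup B)\ge D(A)>0$, the claim follows. □

PROOF OF THEOREM 2. Let $P\in\mathscr P$ have $r=P(L)>0$. Then $P_y(A)\le f(A)/r$ and $P_y(A)\le1-g(A)/r$ for every $A$. Hence
$$p_t-P_y(X_t)\ge\max\left\{p_t\Bigl(1-\frac{D(X_t)}r\Bigr),\ (1-p_t)\Bigl(\frac{D(X_t)}r-1\Bigr)\right\}.$$
Integrating over $t$ and taking the infimum over $P$ gives the left side of (2).

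The right side is trivial if $D_-=0$, so let $D_->0$. Put $A_j=X_{1-j/(n+1)}$ for $j=1,\ldots,n$. The sets
$$A_1\cap L_t\ \ (t\ge0),\qquad A_1,\ldots,A_n,\qquad A_n\cup L_t^c\ \ (t\ge0)$$
form a chain. Let $Q\in M$ agree with $\overline P$ on it. Then $Q(LI_{A_1})=f(A_1)$ and $Q(LI_{A_n^c})=g(A_n)$. Lemma 4(b), applied to $A_1\subset A_j$, gives
$$D(A_1)-g(A_j)\le Q(LI_{A_j})\le f(A_j).$$
With $j=n$ this yields $0<D(A_1)\le Q(L)\le D(A_n)$. Since $D(A_j)\le D(A_n)$, we conclude that
$$Q_y(A_j)\ge\frac{D(A_1)-g(A_j)}{D(A_n)}\ge\frac{D_-}{D_+}-\frac{g(A_j)}{D(A_j)}=p(A_j)-\Bigl(1-\frac{D_-}{D_+}\Bigr).$$
Now $X\ge(n+1)^{-1}\sum_jI_{A_j}$, so by Lemma 4(a),
$$\overline E_y(X)\ge\frac1{n+1}\sum_{j=1}^np(A_j)-\Bigl(1-\frac{D_-}{D_+}\Bigr).$$
Because $p_t$ is monotone, the first term tends to $\overline C_y(X)$ as $n\to\infty$. This proves (2).

It remains to prove necessity in the last assertion. Suppose $0<p_t<1$ on $(0,1)$, so that $D(X_t)>0$ there. As a function of $\lambda=1/r$, the integral in (2) is continuous on $[0,\infty)$, is positive at $0$ and tends to infinity with $\lambda$. If $\overline E_y(X)=\overline C_y(X)$, it therefore vanishes at some $\lambda>0$. Then $D(X_t)=1/\lambda$ for almost all $t$, and by monotonicity for all $t\in(0,1)$. □

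PROOF OF THEOREM 3. By Lemma 4(c) and Theorem 1 applied to $\mathscr P_y$, (i) and (ii) are equivalent. Clearly (ii) implies (iii).

We first record a fact about case (c). Suppose that $S$ splits into nonnull sets $F$ and $G$ on which $L$ is essentially equal to $\alpha$ and $\beta$. By Lemma 4(a),
$$\begin{aligned}\overline E_y(X)\le c&\iff\overline E_S\bigl((\alpha I_F+\beta I_G)(X-c)\bigr)\le0,\\ \overline E_S(X)\le c&\iff\overline E_y\bigl((I_F/\alpha+I_G/\beta)(X-c)\bigr)\le0.\end{aligned}\tag{3}$$
So $\overline E_S$ depends only on the essential suprema on $F$ and $G$ if and only if $\overline E_y$ does.

*Proof that (iv) implies (ii).* In case (a), $D$ is a positive constant by Lemma 4(b), and Theorem 2 applies after rescaling $X$.

In case (b), $p$ takes only the values 0 and 1. Hence $\overline C_y(X)=\sup_{t\ge0}t\,p(X_t)\le\overline E_y(X)$.

In case (c), let $x$ and $x'$ be the essential suprema of $X$ on $F$ and $G$, and put $X'=xI_F+x'I_{F^c}$. By (3), $\overline E_y(X)=\overline E_y(X')$ and $p(X_t)=p(X'_t)$ for all $t$. Since $X'$ has at most two values, $\overline E_y(X')=\overline C_y(X')=\overline C_y(X)$.

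In case (d), we may take $L=I_S$. By uniform approximation it suffices to treat positive combinations of the indicators of nonnull sets $A_1\subset\cdots\subset A_n\subset S$. Let $k$ be the last index for which $A_k$ is proper, or let $k=1$ if there is none. Then $D(A_j)=D(A_k)>0$ for $j\le k$, and $g(A_j)=0$ for $j>k$. Choose $Q\in M$ agreeing with $\overline P$ on the chain
$$A_1\subset\cdots\subset A_k\subset A_k\cup S^c\subset\cdots\subset A_n\cup S^c.$$
Then $Q(A_j)=f(A_j)$ for $j\le k$ and $Q(S\setminus A_j)=g(A_j)$ for $j\ge k$. Hence $Q(S)=D(A_k)$ and $Q_y(A_j)=p(A_j)$ for every $j$. Lemma 4(a) now gives (ii).

*Proof that (iii) implies (iv).* Suppose that (b) fails. Then $g(A)>0$ for some $A$, so $Q(L)$ is bounded away from zero on $M$. Say that $Q\in M$ is *optimal* for $A$ if $Q_y(A)=p(A)$. If $A\subset B$, then (iii) gives $\overline E_y(I_A+I_B)=p(A)+p(B)$. Lemma 4(a) and the compactness of $M$ now show that
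$$\text{any two nested sets have a common optimal }Q.\tag{4}$$

Let $A$ be proper and $Q$ optimal for $A$. We have $Q(LI_A)\le f(A)$ and $Q(LI_{A^c})\ge g(A)$, and optimality forces both to be equalities. Comparing integrands, we find that for almost all $t>0$,
$$\begin{aligned}Q(A^c\cap L_t)&=\psi_A(t):=\underline P(A^c\cap L_t),\\ Q(L_t)&=\varphi_A(t):=\overline P(A\cap L_t)+\psi_A(t).\end{aligned}\tag{5}$$
The right sides do not depend on $Q$. Together with (4), this gives
$$\varphi_A=\varphi_B\text{ a.e., and so }D(A)=D(B),\qquad\text{whenever }A\subset B\text{ are proper.}\tag{6}$$
The values $f(A)$, $g(A)$ and $p(A)$ depend only on $A\cap S$, so from now on we consider subsets of $S$. There are two cases.

*Case 1: $L$ is not essentially constant on some proper $A\subset S$.* Choose a continuity point $s$ of the monotone function $\varphi_A$ strictly between the essential infimum and the essential supremum of $L$ on $A$. Put $H=L_s$ and $K=S\setminus H$. The sets $A\cap H$ and $A\cap K$ are nonnull, hence proper.

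Let $Q$ be optimal for either of these two sets. By (5) and (6), $Q(L_t)=\varphi_A(t)$ for almost all $t$. By monotonicity and the choice of $s$, this also holds at $t=s$. Therefore $Q(LI_H)=\eta$ and $Q(LI_K)=\kappa$, where
$$\eta=s\varphi_A(s)+\int_s^\infty\varphi_A(t)\,dt,\qquad\kappa=D(A)-\eta.$$
Taking $Q$ optimal for $A\cap H$ gives $\eta\ge f(A\cap H)>0$. Taking $Q$ optimal for $A\cap K$ gives $\kappa>0$.

By (4), some $Q$ is optimal for both $A\cap H$ and $H$. So $p(H)=\eta/(\eta+\kappa)$ lies in $(0,1)$, $H$ is proper, and
$$\overline E(LI_H)=f(H)=\eta,\qquad\underline E(LI_K)=g(H)=\kappa.$$
The same argument for $A\cap K$ and $K$ gives $\overline E(LI_K)=\kappa$ and $\underline E(LI_H)=\eta$. Hence $P(L)=\eta+\kappa$ for every $P\in\mathscr P$, which is (a).

*Case 2: $L$ is essentially constant on every proper subset of $S$.* If $L$ is essentially constant on $S$, then (6) gives (d). Suppose it is not. Let $A\subset S$ be proper and let $\alpha>0$ be the value of $L$ on $A$. Put $F=\{L=\alpha\}$ and $G=S\setminus F$, so that $G$ is nonnull. After deleting a null set, $A\subset F$.

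Call $\beta$ an essential value if $\{|L-\beta|<\delta\}$ is nonnull for every $\delta>0$. By a countable covering argument, $L$ takes only essential values outside a null set. So there is an essential value $\beta>0$ with $\beta\ne\alpha$.

For small $\delta$, the set $T=\{|L-\beta|<\delta\}$ is a nonnull subset of $G$. Then $A\cup T$ is not proper, so $p(A\cup T)=1$. A $Q$ that is optimal for both $A$ and $A\cup T$ has $Q(LI_{(A\cup T)^c})=0$. By (5), $\psi_A(t)=Q(T\cap L_t)$ for almost all $t>0$. Thus $\psi_A$ is almost everywhere constant on $(0,\beta-\delta)$ and zero on $(\beta+\delta,\infty)$. Letting $\delta\downarrow0$, we get
$$\psi_A=\gamma I_{(0,\beta)}\quad\text{a.e., where }\gamma\beta=g(A)>0.\tag{7}$$
This determines $\beta$ uniquely, so $L$ is essentially equal to $\beta$ on $G$.

Now let $Q$ be optimal for both $A$ and $F$. By (5) and (7),
$$Q(F\setminus A)I_{(0,\alpha)}+Q(G)I_{(0,\beta)}=\gamma I_{(0,\beta)}\quad\text{a.e.}$$
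Since $\alpha\ne\beta$, we have $Q(F\setminus A)=0$, and so $p(F)=p(A)$. In particular $F$ is proper. Every nonnull subset of $F$ is therefore proper, and the same argument shows that its $p$-value is $p(F)$.

If $G$ contains a proper set, the same reasoning applies to $G$. If not, $p=1$ on all nonnull subsets of $G$. A set that meets both $F$ and $G$ in nonnull sets is not proper, so its $p$-value is 1. Thus $p(B)$ depends only on which of $B\cap F$ and $B\cap G$ are null.

To pass to expectations, let $X\in\mathscr X$ have essential suprema $x$ and $x'$ on $F$ and $G$, and put $X'=xI_F+x'I_{F^c}$. Then $\overline C_y(X)=\overline C_y(X')$. For $\delta>0$, let $Z$ equal $\max(x-\delta,0)$ on $F\cap X_{x-\delta}$, equal $\max(x'-\delta,0)$ on $G\cap X_{x'-\delta}$, and vanish elsewhere. Then $Z\le X$, and $Z$ has at most three values. Its essential suprema on $F$ and $G$ are within $\delta$ of $x$ and $x'$. By (iii),
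$$\overline C_y(X')\ge\overline E_y(X)\ge\overline E_y(Z)=\overline C_y(Z)\ge\overline C_y(X')-\delta.$$
Hence $\overline E_y(X)$ depends only on $x$ and $x'$, and (3) gives (c). □

PROOF OF COROLLARY. Here $\mathscr P$ is a Choquet class and $S=\Theta$. Every nonnull set $A$ carries a member of $\mathscr V$, namely $P(\cdot\mid A)$ for any $P\in\mathscr P$ with $P(A)>0$.

Suppose $\mathscr P_y$ is m-closed. Then one of (a)–(d) in Theorem 3 holds, and (d) implies (a). Under (c), $\overline P(A)$ equals $0$, $\overline P(F)$, $\overline P(F^c)$ or $1$, according to which of $A\cap F$ and $A\cap F^c$ are null. Since $\mathscr P$ is m-closed, (c′) follows.

Under (b), $p(A)=1$ for every nonnull $A$, so $\mathscr P_y=\mathscr V$. Each nonnull $A$ then carries a posterior. Since $L>0$, it also carries the corresponding prior. Hence $\overline P(A)=1$, and $\mathscr P=\mathscr V$. If $L$ were not essentially bounded away from zero, we could choose $Q_n\in\mathscr V$ carried by $\{L<2^{-n}\}$. Then $Q=\sum_n2^{-n}Q_n$ would belong to $\mathscr V$ and satisfy $\int L^{-1}dQ=\infty$, which is impossible for a posterior. So (b′) holds.

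Conversely, (b′) implies (b). Also (c′) implies (c), because $\overline E(X)$ is then the maximum of $qx+(1-q)x'$ over $\underline P(F)\le q\le\overline P(F)$, with $x$ and $x'$ as above. So $\mathscr P_y$ is m-dense in all three cases. Let $Q\le\overline P_y$ be a probability measure. Then $Q\in\mathscr V$, and $Q(X)\le\overline E_y(X)$ for all bounded measurable $X$. We must show that $Q\in\mathscr P_y$.

Under (b′) or (c′), we may alter $L$ on a null set so that $1/L$ is bounded. For every $A$, Lemma 4(a) gives $Q\bigl((I_A-\overline P(A))/L\bigr)\le0$. So the probability measure proportional to $L^{-1}dQ$ is majorized by $\overline P$. It lies in $\mathscr P$, and its posterior is $Q$.

Under (a), let $r$ be the common value of $P(L)$, so that $\overline E_y(X)=\overline E(LX)/r$. Put $dR=rL^{-1}dQ$. Taking $X=\pm I_{A\cap L_t}/L$ with $t>0$ gives
$$\underline P(A\cap L_t)\le R(A\cap L_t)\le\overline P(A).$$
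Letting $t\downarrow0$ shows that $R\le\overline P$. Since $\underline C(L)=\overline C(L)$, we have $\underline P(L_t)=\overline P(L_t)$ for almost all $t$, and $\overline P(L_t)\to1$ as $t\downarrow0$. Hence $R(\Theta)=1$. So $R\in\mathscr P$ and $R_y=Q$. □

## 3. Examples

**EXAMPLE 1. Contaminated priors.** Fix a probability measure $P$ on any measurable space and $0<\varepsilon<1$. Let $\mathscr P$ consist of the measures $(1-\varepsilon)P+\varepsilon R$, where $R$ ranges over all probability measures, or only over the point masses. In both cases
$$\overline E(X)=(1-\varepsilon)P(X)+\varepsilon\sup X=\overline C(X).$$
So both are Choquet classes, although the second is in general neither convex nor m-closed. For $A\ne\varnothing$,
$$D(A)=(1-\varepsilon)P(L)+\varepsilon\sup_AL.$$

Now let $\Theta=\mathbb R$, let $P$ have a positive density and let $L(\theta)=\exp\{-(\theta-y)^2/2\}$. Let $X$ be continuous, with infimum 0 and supremum 1. Then $X_t$ is proper for $0<t<1$. By Theorem 2, $\overline E_y(X)=\overline C_y(X)$ exactly when the distance from $y$ to $X_t$ is the same for all $t\in(0,1)$. This holds if $X(y)=1$, and it fails for every strictly increasing $X$.

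**EXAMPLE 2. The upper estimate in (2).** Let $\Theta=\{1,2,3\}$, and let $\mathscr P$ be the $\varepsilon$-contamination class of the point mass at 3. For $0<\lambda<1$, take
$$L=(\lambda,1,1),\qquad X=(1,x,0),\qquad x=\frac{\lambda}{1-\varepsilon+\varepsilon\lambda}.$$
Then $\overline P_y(\{1\})=\varepsilon x$ and $\overline P_y(\{1,2\})=\varepsilon$. Checking the three extreme priors gives $\overline E_y(X)=\varepsilon x$, so $\overline C_y(X)-\overline E_y(X)=\varepsilon x(1-x)$. Also $D_-=1-\varepsilon+\varepsilon\lambda$ and $D_+=1$. Therefore
$$\frac{\overline C_y(X)-\overline E_y(X)}{1-D_-/D_+}=\frac{\lambda(1-\varepsilon)}{(1-\varepsilon+\varepsilon\lambda)^2},$$
which tends to 1 as $\lambda\to1$ and $\varepsilon\to0$.

**EXAMPLE 3. The lower estimate in (2).** To show that m-closure can be lost, Wasserman and Kadane used the convex hull of $(\frac14,\frac14,0,\frac12)$ and $(\frac14,\frac14,\frac12,0)$, with $L=(1,1,1,0)$. This is a Choquet class. For $A=\{1\}$ and $B=\{1,3\}$ we have
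$$\overline P_y(A)=\tfrac12,\quad D(A)=\tfrac12,\qquad\overline P_y(B)=\tfrac34,\quad D(B)=1.$$
Take $X=(I_A+I_B)/2$. Then $\overline C_y(X)=\frac58$ and $\overline E_y(X)=\frac12$. The left side of (2) is
$$\inf_{r>0}\tfrac18\bigl(|2-1/r|+|1-1/r|\bigr)=\tfrac18,$$
so the lower estimate is attained.

**EXAMPLE 4. Normal observations.** Let $\Theta=\mathbb R$ with the normal likelihood of Example 1. Let $\mathscr P$ be m-closed with $\overline P$ 2-alternating, and suppose that no bounded set carries all the priors. Cases (b′) and (c′) are then excluded. Case (a) says that $\underline C(L)=\overline C(L)$, or equivalently that all the priors give $L$ the same distribution. So $\mathscr P_y$ is m-closed exactly when all the priors give $|\theta-y|$ the same distribution.

This can happen at two distinct values $y$ and $y'$ only if $\mathscr P$ is a single prior. Indeed, by the 2-alternating inequality, the sets on which all the priors agree form a field. They also form a monotone class, and hence a $\sigma$-field. This $\sigma$-field makes $(\theta-y)^2-(\theta-y')^2$ measurable, so it contains all Borel sets.

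**EXAMPLE 5. The role of the 2-alternating condition.** The following use of Lyapunov's convexity theorem is in the spirit of Amarante and Maccheroni (2006). Let $\mathscr P$ be the segment joining two atomless probability measures $P_0$ and $P_1$. Any probability measure $Q\le\overline P$ is atomless. For $0\le X\le1$, Lyapunov's theorem gives a set $A$ whose measure under each of $P_0$, $P_1$ and $Q$ equals the corresponding integral of $X$. Thus $Q(X)\le\overline P(A)=\overline E(X)$. So $\mathscr P$ is m-dense, and being closed and convex, it is m-closed.

For $L>0$ the posterior class is a segment of the same kind. With two distinct normal priors and a normal likelihood, $\mathscr P_y$ is therefore m-closed for every $y$. Comparison with Example 4 shows that the 2-alternating hypothesis cannot be omitted from the corollary.

## 4. Discussion

Theorem 1 separates the hypotheses of the Wasserman–Kadane theorem. The topology and the compactness assumption are not needed. The m-closure assumption can be weakened to m-density, and m-density is itself a consequence of sharpness.

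Theorem 3 bears on sequential updating. Suppose that, starting from a Choquet class, one retains only $\overline P_y$ and uses it in (1) as the upper prior for a second experiment. By Theorem 1, the result is exact for all events and all second likelihoods precisely when $\mathscr P_y$ is again a Choquet class, that is, in cases (a)–(d). In other cases an exact answer is obtained by multiplying the likelihoods and applying (1) to the original class. Likewise, Lemma 4(a) always gives $\overline E_y(X)$ through a one-dimensional search, and Theorem 2 measures the cost of using the closed form instead.

Two limitations remain. For likelihoods with zeros, we have characterized m-density of the posterior class, not m-closure itself. We have also not treated the preservation of m-closure for classes that are not 2-alternating, and Example 5 shows that the answer there is different.
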